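# The Price of Convexity in Line Spectral Estimation: Resolution and Precision for a Bounded Number of Lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Tang proved that atomic norm regularized least squares finds the right number of sinusoids in $2n+1$ samples with Gaussian noise of variance $\sigma^2$, when the frequencies are about $2.5/n$ apart and the signal is strong. We determine how far this guarantee can be improved by using any other data-independent convex penalty, for at most a fixed number $k\ge2$ of lines. Ask that, with probability $1-n^{-2}$, the minimizer have the right number of lines and root-mean-square error $O(\gamma_0)$, where $\gamma_0=\sigma\sqrt{\log n/n}$. At separation $h/n$ with $h$ small, the least amplitude at which a convex penalty can do this has order exactly $\gamma_0h^{-(2k-1)}$. Without convexity, order $\gamma_0h^{-(2k-2)}$ suffices. We also consider convex penalties that find the right number of lines with probability $1-\delta$, with bounded errors at every dynamic range. On some well-separated two-line signal, each of them has a median frequency error of order at least $\sqrt{\log(1/\delta)}$ Cramér–Rao standard deviations. One explicit norm attains both lower bounds. We do not give an efficient algorithm for it.

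*Keywords:* atomic norm, convex regularization, line spectral estimation, model order, super-resolution

## 1 Introduction

In line spectral estimation one observes
$$y(t)=x^\star(t)+w(t),\qquad x^\star(t)=\sum_{j=1}^k c_j^\star e^{2\pi i f_j^\star t},\qquad t=-n,\dots,n,$$
where the $w(t)$ are independent circular complex Gaussian variables of variance $\sigma^2$. Put $\gamma_0=\sigma\sqrt{\log n/n}$.

Li and Tang [1] studied weighted least squares with an atomic norm penalty. They assumed separation $2.5009/n$, bounded dynamic range, and amplitudes above a large multiple of $\gamma_0$. With probability $1-n^{-2}$, their minimizer has exactly $k$ lines, and both $|\hat c_j-c_j^\star|$ and $n|c_j^\star||\hat f_j-f_j^\star|$ are $O(\gamma_0)$. Thus one convex program selects the model and comes within $\sqrt{\log n}$ of the Cramér–Rao bound (CRB). They also suggest that the frequencies may escape the bias that the penalty causes in the coefficients.

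We ask which limitations of this theorem belong to the atomic norm and which belong to convexity itself. Formal statements are in Section 2.

**Theorem 1.1 (Informal).** *Fix $k\ge 2$. Consider least squares with any convex penalty that does not depend on the data.*

1. *Suppose the minimizer must have the right number of lines and error $O(\gamma_0)$, with probability $1-n^{-2}$, at separation $h/n\ll1/n$. Then amplitudes of order $\gamma_0h^{-(2k-1)}$ are necessary. A nonconvex estimator needs only $\gamma_0h^{-(2k-2)}$.*
2. *Suppose that, with probability $1-\delta$ close to one, the minimizer has the right number of lines and bounded parameter errors, for all strong, well-separated signals with at most two lines and any dynamic range. Then its worst median errors are at least of order $\sqrt{\log(1/\delta)}$ CRB standard deviations in frequency, and $\sqrt{\log(n/\delta)}$ in amplitude.*
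3. *One norm attains all these orders for signals with at most $k$ lines.*

Table 1 compares the amplitude requirements.

| Estimator | Separation | Order of the smallest amplitude |
|---|---|---|
| Atomic norm [1], bounded dynamic range | $2.5009/n$ | $\gamma_0$ suffices |
| **Every convex penalty (Theorem 2.1)** | $h/n$ | $\gamma_0h^{-(2k-1)}$ is necessary |
| **The norm of Theorem 2.3** | $h/n$ | $\gamma_0h^{-(2k-1)}$ suffices |
| Sparsest consistent signal ([7], Corollary 2.4) | $h/n$ | $\gamma_0h^{-(2k-2)}$ suffices |

*Table 1: Returning the right number of lines with error $O(\gamma_0)$ and probability $1-n^{-2}$, for fixed $k$ and small $h$.*

## 2 Signal Model and Convex Regularization

Let $N=2n+1$. We regard $\mathbb C^N$ as a real Euclidean space with $\langle x,x'\rangle=N^{-1}\operatorname{Re}\sum_t x(t)\overline{x'(t)}$. The atoms $\mathbf a(f)=(e^{2\pi ift})_{|t|\le n}$, $f\in\mathbb T=\mathbb R/\mathbb Z$, then have norm one. The noise has standard deviation $\varepsilon=\sigma/\sqrt{2N}$ in each unit direction. For a failure probability $\delta\in(0,1/2]$, put
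$$\gamma=\varepsilon\sqrt{\log(1/\delta)},\qquad \Gamma=\varepsilon\sqrt{\log(n/\delta)}.$$
Both are of order $\gamma_0$ when $\delta=n^{-2}$.

Let $\mathcal M_k$ be the set of sums $\sum_{j=1}^kc_j\mathbf a(f_j)$ with distinct frequencies and nonzero coefficients. Let $\mathcal M_0=\{0\}$ and $\mathcal M_{\le k}=\bigcup_{l\le k}\mathcal M_l$. We write $|f-f'|$ for the wrap-around distance and $c_{\min}^\star=\min_j|c_j^\star|$. The dynamic range is $\max_j|c_j^\star|/c^\star_{\min}$.

A *convex estimator* is a map
$$\hat x(y)=\operatorname*{argmin}_x\ \tfrac12\|y-x\|_Z^2+R(x),\qquad \|x\|_Z^2=N^{-1}\sum_t z_t|x(t)|^2. \tag{2.1}$$
Here $R$ is any proper closed convex function. It may depend on $n,\sigma,\delta$ and the signal class, but not on $y$. The weights satisfy $z_t=z_{-t}\in(0,1]$, and $z_t\ge1/10$ for $|t|\le n/2$. This covers ordinary least squares. It also covers the program of [1], after rescaling and removing the end samples that have weight zero there.

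Constants $c,C>0$, and the meaning of "large" and "small", depend only on the parameter ($k$, $D$ or $K$) fixed at the start of each statement.

**Theorem 2.1 (Resolution).** *Fix $k\ge2$. Let $n$ be large and let $\delta,h>0$ be small. For every convex estimator there is an $x^\star\in\mathcal M_k$ with real coefficients, dynamic range at most $C$, separation at least $h/n$, and*
$$c^\star_{\min}\ge c\,\gamma\, h^{-(2k-1)},$$
*such that*
$$\mathbb P\big(\hat x\in\mathcal M_{\le k}\ \text{ and }\ \|\hat x-x^\star\|\le c\gamma/h\big)<1-\delta .$$

The event does not ask for the frequencies to be located, and it tolerates an error much larger than $\gamma$. Some accuracy requirement is needed, since a constant estimator can have $k$ lines.

**Theorem 2.2 (Precision).** *Fix $D\ge1$. Let $n$ be large, $\delta$ small, and $L>0$ arbitrary. Call a signal eligible if it has $k\in\{0,1,2\}$ lines, separated by at least $D/n$, with all amplitudes at least $L$. Suppose that, for a convex estimator and every eligible signal, the event*
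$$\hat x\in\mathcal M_k,\qquad |\hat c_j-c_j^\star|\le L,\qquad n|c_j^\star||\hat f_j-f_j^\star|\le L\quad(\text{all } j,\text{ suitably ordered}) \tag{2.2}$$
*has probability at least $1-\delta$. Then:*

*(i) For some eligible two-line signal, with probability at least $1/2$, (2.2) holds and $\max_j n|c_j^\star||\hat f_j-f_j^\star|\ge c\gamma$.*

*(ii) For some eligible one-line signal, with probability at least $1/2$, (2.2) holds and $|\hat c_1-c_1^\star|\ge c\Gamma$.*

At $\delta=n^{-2}$, the factor $\sqrt{\log n}$ of [1] therefore appears in the typical frequency error. The proof uses signals of large dynamic range, so it concerns guarantees that are uniform in the dynamic range.

For the matching upper bound, put $|f|_n=\min(1,n|f|)$ and
$$h_j=\min_{l\ne j}|f_l^\star-f_j^\star|_n,\qquad \omega_j=\prod_{l\ne j}|f_l^\star-f_j^\star|_n .$$
Both equal $1$ for a single line or for separation at least $1/n$.

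**Theorem 2.3 (A matching norm).** *Fix $K\ge1$ and let $n$ be large. There is a norm $R$ on the real vector space $\mathbb C^N$, depending only on $K,n,\sigma,\delta$, with the following property. Let $x^\star\in\mathcal M_k$, $0\le k\le K$, satisfy*
$$|c_j^\star|\,\omega_j^2h_j\ge C\Gamma\quad\text{for all } j. \tag{2.3}$$
*Then with probability at least $1-\delta$, the solution of (2.1) with $z_t\equiv1$ lies in $\mathcal M_k$ and satisfies $\|\hat x-x^\star\|\le C\Gamma$. After ordering its lines,*
$$n|c_j^\star||\hat f_j-f_j^\star|\le\frac{C\gamma}{\omega_j^2},\qquad |\hat c_j-c_j^\star|\le\frac{C\Gamma}{\omega_j^2h_j}. \tag{2.4}$$

There is no condition on separation or dynamic range beyond (2.3). For fixed $\delta$, the frequency bound contains no $\log n$.

That bound is within $C\sqrt{\log(1/\delta)}$ of the CRB standard deviation when the lines are $1/n$-separated, and at any separation when the coefficients are real. To see this, take the divided difference of $\mathbf a$ at the doubled frequencies lying less than $1/n$ from $f_j^\star$. It shows that $c_j^\star\mathbf a'(f_j^\star)$ is within $Cn|c_j^\star|\omega_j^2$ of the span of the other parameter derivatives. The CRB standard deviation is $\varepsilon$ divided by the distance to that span.

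Our constants are very large and depend on $K$, whereas those of [1] do not depend on the number of lines. Theorem 2.3 therefore does not replace the theorem of [1] when there are many lines.

**Corollary 2.4.** *Fix $k\ge2$. Let $n$ be large, $L\ge C$ and $0<h\le c/L$. Consider all signals with at most $k$ lines, separation at least $h/n$ and amplitudes at least $A$. Require that, on each of them, an estimator return the right number of lines with error at most $L\gamma_0$, with probability at least $1-n^{-2}$. Let $A_{\rm cvx}$ and $A_{\rm all}$ be the infima of the $A$ for which a convex estimator, respectively any estimator, can do so. Then*
$$c\gamma_0h^{-(2k-1)}\le A_{\rm cvx}\le C\gamma_0h^{-(2k-1)},\qquad A_{\rm all}\le C\gamma_0h^{-(2k-2)}.$$

## 3 Prior Art and Inspirations

Separation of order $1/n$ is sufficient for the atomic norm [2], and in the worst case it is necessary [3, 4]. Duval and Peyré [3] obtained the exact number of spikes at small noise under a non-degeneracy condition. Ferreira Da Costa and Chi [5] verified that condition for two sources above an explicit separation. Xu et al. [6] showed that the Hankel nuclear norm can complete signals with arbitrarily close frequencies, which is a different question from the number of lines in a denoised signal. These works concern particular penalties.

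For unrestricted estimators and bounded noise, Liu and Zhang [7] identified the exponent $2k-2$ for counting clustered lines and $2k-1$ for locating them. Batenkov, Goldman and Yomdin [8] found the minimax parameter errors, and [9] is a recent study of two sources. The bound on $A_{\rm all}$ is a Gaussian version of the counting result in [7]. Our contribution is that a convex penalty cannot count at a lower signal level than it needs to locate. The family of moment sequences that we use is a Prony curve in the sense of [10].

The conflict between selection and efficiency is well known for the Lasso [11]. Barriers for general convex penalties in regression appear in [12, 13]. Theorem 2.2(ii) is essentially Bellec's large signal bias [12], included for completeness. Theorem 2.2(i) needs a further argument, because shrinking a signal does not by itself move its frequencies.

The proof of Theorem 2.3 ends with the primal-dual witness method of [1, 14]. Model consistency is usually derived from an irrepresentability condition on a given penalty [15]. We instead construct a penalty for which such a condition holds uniformly. As with the $k$-support norm [16], its atoms are themselves sparse signals. Its hierarchy of scales is similar in spirit to Yafaev's convex function in many-body scattering [17]. To our knowledge, Theorems 2.1, 2.2(i) and 2.3 are new.

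## 4 Proof of the Lower Bounds

### 4.1 Proof Outline and Tools

The signal $2\mathbf a(\Delta)-\mathbf a(2\Delta)$ and its mirror image differ by only $O((n\Delta)^3)$. Between them lie signals whose two frequencies have left the real axis. A convex estimator that returns two lines must avoid this gap, and it is too regular to jump across it. It is therefore forced to distinguish the two signals. This gives Theorem 2.1.

For Theorem 2.2, the penalty must exert a force of size $\gamma$ to suppress a spurious second line. By convexity, this force persists when the second line is really present. It then displaces the frequencies.

We will use the following facts about exponential sums. Let $\mathcal E_r$ be the set of sequences $\sum_l p_l(t)e^{2\pi i g_lt}$ on $\mathbb Z$, with real $g_l$ and polynomials $p_l$ satisfying $\sum_l(1+\deg p_l)\le r$. We identify them with their restrictions to $|t|\le n$.

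A smooth function $\phi(f)=\sum_s\hat\phi_se^{2\pi isf}$ acts by $\phi x=\sum_s\hat\phi_s\,x(\cdot+s)$. Thus $\phi\,\mathbf a(f)=\phi(f)\mathbf a(f)$, and $\phi x$ depends only on $\phi$ near the frequencies of $x$. For $1\le B\le n$, a *bump of width $B/n$* is a function supported on $O(1)$ arcs of length $O(B/n)$, with $|\phi^{(m)}|\le C_m(n/B)^m$ for all $m\ge0$.

**Lemma 4.1.** *Let $x,x'\in\mathcal E_r$. With constants depending on $r$ and on the bump constants:*

*(a) For an interval $I$ of at least $C$ integers and any $t\in\mathbb Z$,*
$$|x(t)|\le C\Big(1+\frac{\operatorname{dist}(t,I)}{|I|}\Big)^{C}\Big(\frac1{|I|}\sum_{s\in I}|x(s)|^2\Big)^{1/2}.$$
*In particular, $\max_{|t|\le n}|x(t)|\le C\|x\|_Z$.*

*(b) For a bump of width $B/n$, $\|\phi x\|\le C\|x\|$. If it is real, then $|\langle\phi x,x'\rangle-\langle x,\phi x'\rangle|\le CB^{-1}\|x\|\|x'\|$.*

*(c) Given $f$ and at most $r$ points $g_l\ne f$, there is a trigonometric polynomial $\Omega$ vanishing at the $g_l$, with multiplicity, such that*
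$$|\Omega(f)|\ge\prod_l|f-g_l|_n,\qquad |(\Omega x)(0)|\le C\|x\|\ \text{ for all }x\in\mathcal E_r.$$
*If $n|f'-f|\le\mu:=\min_l|f-g_l|_n$, then $|\Omega(f')/\Omega(f)-1|\le Cn|f'-f|/\mu$.*

*Proof.* See Appendix A. ∎

Link two frequencies of $x\in\mathcal E_r$ if they are at most $1/n$ apart, and call the connected components *clusters*. Bumps of width $1/n$ isolate the clusters. Hence $x=\sum_{\mathcal C}x_{\mathcal C}$ with $\|x_{\mathcal C}\|\le C\|x\|$.

By [18], both $\hat x(y)$ and $q(y)=y-\hat x(y)$ are nonexpansive in $\|\cdot\|_Z$. In that inner product, $q$ is the gradient of a convex function and $q(y)\in\partial R(\hat x(y))$.

We also use three Gaussian facts [19]. They follow from Cauchy–Schwarz applied to the likelihood ratio, the isoperimetric inequality, and the Poincaré inequality, respectively.

- **(G1)** If $0\le\varphi\le1$ and $\|x-x'\|\le\gamma/2$, then $\mathbb E\varphi(x'+w)\le\delta^{-1/8}(\mathbb E\varphi(x+w))^{1/2}$.
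- **(G2)** If $x+w$ lies in a set with probability $p\le1/2$, it lies within $\varepsilon$ of that set with probability at least $3p/2$.
- **(G3)** A 1-Lipschitz function of $w$ is within $4\varepsilon$ of its mean with probability at least $15/16$.

### 4.2 Proof of Theorem 2.1

**1) Two measures separated by a gap.** Let $p_0(u)=(u^2+1)u^{k-2}$ and $p_1(u)=\prod_{j=1}^{k-1}(u-j)$. They are coprime, so the polynomials $u^lp_0$ and $u^lp_1$, $0\le l<k$, form a basis in degree at most $2k-1$. For real $\tau$, define a linear functional by
$$\mathcal L_\tau(u^lp_0)=\mathcal L_\tau(u^lp_1)=0\ \ (l\le k-2),\qquad \mathcal L_\tau(u^{k-1}p_1)=1,\qquad \mathcal L_\tau(u^{k-1}p_0)=\tau .$$
Its moments $m_0,\dots,m_{2k-2}$ do not depend on $\tau$. Its last moment is $m_*+\tau$ for a constant $m_*$. It annihilates the multiples of $p_0-\tau p_1$.

Fix $\tau_1\ge1$ so large that both polynomials $p_0\mp\tau_1p_1$ have $k$ simple real roots $u_j^\pm$. There is one near each root of $p_1$, and one large root. Polynomial division shows that $\mathcal L_{\pm\tau_1}$ is given by a real measure $\sum_j\alpha_j^\pm\delta_{u_j^\pm}$.

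Since $\sum_j\alpha_jp_1(u_j)u_j^l=\mathbf 1_{l=k-1}$ for $l<k$, we have $\alpha_jp_1(u_j)=\prod_{l\ne j}(u_j-u_l)^{-1}$. All the weights are therefore nonzero, and the Hankel matrix $(m_{l+l'})_{l,l'<k}$ is invertible.

There is a $\kappa\in(0,1/3)$ with the following property:

> (Gap) No real measure on $\mathbb R$ with at most $k$ atoms has all its first $2k$ moments within $\kappa$ of $(m_0,\dots,m_{2k-2},m_*)$.

Indeed, near this moment vector there is a unique monic polynomial of degree $k$ orthogonal to all lower degrees. It depends continuously on the moments and equals $p_0$ at the vector itself, so it has a nonreal root. But for a measure with at most $k$ atoms, any real-rooted monic polynomial of degree $k$ vanishing on the atoms has this orthogonality.

**2) Two rays of signals.** Put $\ell=\lfloor n/(2k)\rfloor$, $\xi(f)=\sin 2\pi\ell f$ and $\theta=C_1h$. Define
$$x_\pm=\theta^{-(2k-1)}\sum_j\alpha_j^\pm\,\mathbf a\Big(\frac{\arcsin(\theta u_j^\pm)}{2\pi\ell}\Big).$$
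Choose $C_1$ so that both signals have separation at least $h/n$. For small $h$ we have $\theta\le1$ and $|\theta u_j^\pm|\le1/2$.

The functions $v\mapsto\exp(it\arcsin(v)/\ell)$, $|t|\le n$, have uniformly bounded derivatives of each order on $|v|\le1/2$. Taylor's formula and the equality of the first $2k-1$ moments give $\|x_+-x_-\|\le C_2$.

Let $s_0=\gamma/(2C_2)$. The signals $sx_\pm$ with $s_0\le s\le s_0/\theta$ all meet the conditions of the theorem. Suppose, for a contradiction, that its event has probability at least $1-\delta$ for each of them.

For a given $s$, define the real-linear functionals
$$\mu_l(x)=s^{-1}\theta^{2k-1-l}\operatorname{Re}(\xi^lx)(0),\qquad 0\le l\le 2k-1 .$$
They involve only samples in the window, and $|(\xi^lx)(0)|\le\max_{|t|\le n}|x(t)|$. For $x\in\mathcal M_{\le k}$, they are the moments of a real measure with atoms at the points $\xi(f_j)/\theta$. For $x=sx_\pm$, they are the moments of $\mathcal L_{\pm\tau_1}$. If the constant $c$ in the event is small enough, Lemma 4.1(a) gives on that event
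$$|\mu_l(\hat x)-\mu_l(x^\star)|\le\kappa\,\theta^{2k-2-l}s_0/s. \tag{4.1}$$

**3) The estimator cannot change sides.** Let $Y_\pm(s)$ be the set of $y$ such that
$$\hat x(y)\in\mathcal M_{\le k},\qquad |\mu_l(\hat x)-m_l|\le\kappa\ \ (l\le2k-2),\qquad \pm(\mu_{2k-1}(\hat x)-m_*)>\kappa .$$
By (4.1) and (Gap), the union of these two sets has probability at least $1-\delta$ under either signal $sx_\pm$.

If $y\in Y_+(s)$ and $y'\in Y_-(s)$, Lemma 4.1(a) and nonexpansiveness give
$$2\kappa s\le C\|\hat x(y)-\hat x(y')\|_Z\le C\|y-y'\|.$$
For small $\delta$, the two sets are thus more than $\varepsilon$ apart. By (G2), the less probable one has probability at most $2\delta$.

Let $\varphi_s(y)=\psi(\mu_{2k-1}(\hat x(y))-m_*)$, where $\psi:\mathbb R\to[0,1]$ is continuous, zero on $(-\infty,-\kappa]$ and one on $[\kappa,\infty)$. The functions
$$\beta_\pm(s)=\mathbb E\varphi_s(sx_\pm+w)$$
are continuous. We have just shown that they take values in $[0,3\delta]\cup[1-3\delta,1]$.

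At $s=s_0/\theta$, (4.1) also controls the last moment to within $\kappa$. Hence $\beta_+\ge1-\delta$ and $\beta_-\le\delta$ there. By continuity, $\beta_+(s_0)\ge1-3\delta$ and $\beta_-(s_0)\le3\delta$. But $\|s_0x_+-s_0x_-\|\le\gamma/2$, so (G1) gives $1-3\delta\le\sqrt3\,\delta^{3/8}$. This is false for small $\delta$. ∎

### 4.3 Proof of Theorem 2.2

In this proof, inner products and unit vectors refer to $Z$. The map $\bar q(x)=\mathbb Eq(x+w)$ is nonexpansive and is the gradient of a convex function. Let $U_f$ denote multiplication by $e^{2\pi ift}$, which is an isometry. Terms $o(1)$ tend to zero as an amplitude $s\to\infty$, uniformly in $f$, with everything else fixed.

**1) The second frequency.** Let $a=\mathbf a(0)$ and $e=\mathbf a'(0)/\|\mathbf a'(0)\|_Z$. The functions $u\mapsto\langle\mathbf a(u/n),e\rangle$ extend to entire functions bounded by $\exp(2\pi|\operatorname{Im}u|)$. Their derivative at $0$ is at least $c$. By Montel's theorem and the identity theorem, they cannot tend to zero uniformly on $[D+1,D+2]$.

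Thus there is a $\Delta$ with $n\Delta\in[D+1,D+2]$ and
$$\mathbf a(\Delta)=\alpha a+\kappa e+\beta\nu,\qquad |\kappa|\ge c,$$
where $\nu\in\mathcal E_3$ is a unit vector orthogonal to $a$ and $e$, the coefficients are real, and $\beta>0$. All these vectors satisfy $x(-t)=\overline{x(t)}$, so each is orthogonal to $i$ times any of them. Hence $\mathbf m=\beta e-\kappa\nu$ is orthogonal to the complex span of $a$ and $\mathbf a(\Delta)$. Also $\|\mathbf m\|_Z\le1$.

**2) The force against a spurious line.** By Lemma 4.1(a), we can choose $b_0=c\gamma$ with $\|b_0\nu\|\le\gamma/2$ in the unweighted norm.

Consider the set of data on which (2.2) holds for the signal $s\mathbf a(f)$. On this set, $\hat x$ is within $o(1)$ of the real span of $U_fa$, $iU_fa$ and $U_fe$. Hence $\langle\hat x,U_f\nu\rangle=o(1)$. By (G1), the set still has probability at least $1/2$ when $y=U_f(sa+b_0\nu)+w$. On it,
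$$\langle q(y),U_f\nu\rangle=b_0+\langle w,U_f\nu\rangle+o(1).$$
Two applications of (G3) give the case $b=b_0$ of
$$\langle\bar q(U_f(sa+b\nu)),U_f\nu\rangle\ge b_0-8\varepsilon-o(1). \tag{4.2}$$
Monotonicity of $\bar q$ extends this to every $b\ge b_0$. Fix $b=\max(b_0,\beta L)$.

**3) The resulting bias.** With $f_0=-\kappa b/(\beta s\|\mathbf a'(0)\|_Z)$, the signal
$$x^\star=U_f\big[(s-\alpha b/\beta)\,\mathbf a(f_0)+(b/\beta)\,\mathbf a(\Delta)\big]=U_f(sa+b\nu)+o(1)$$
is eligible for large $s$. The event (2.2) holds for some $w$ with $\|w\|\le4\sigma$, and there $\|q(y)\|_Z\le CL+4\sigma$. By nonexpansiveness, $\bar q(x^\star)$ is bounded independently of $s$ and $f$.

The potential of $\bar q$ has a critical point along the closed curve $f\mapsto U_f(sa+b\nu)$. Choose that value of $f$. The velocity there is $s\|\mathbf a'(0)\|_ZU_fe$ plus a bounded vector, so $\langle\bar q(x^\star),U_fe\rangle=o(1)$. With (4.2), this gives
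$$|\langle\bar q(x^\star),U_f\mathbf m\rangle|\ge|\kappa|b_0-8\varepsilon-o(1).$$
Since $\hat x-x^\star=w-q(y)$, (G3) shows that, for large $s$ and with probability at least $7/8$,
$$|\langle\hat x-x^\star,U_f\mathbf m\rangle|\ge|\kappa|b_0-17\varepsilon\ge c\gamma .$$
The last step uses that $\delta$ is small.

On (2.2) we have $|\hat c_j|\le2|c_j^\star|$ and
$$\hat x-x^\star=\sum_j(\hat c_j-c_j^\star)\mathbf a(f_j^\star)+\sum_j\hat c_j\big(\mathbf a(\hat f_j)-\mathbf a(f_j^\star)\big).$$
The first sum contributes $o(1)$ to the inner product. The second contributes at most $8\pi n\max_j|c_j^\star||\hat f_j-f_j^\star|$. This proves (i).

**4) The coefficient.** The event $\sup_f\langle w,\mathbf a(f)\rangle\ge c\Gamma$ has probability greater than $\delta$. For $\delta\le1/n$, this follows from the Gaussian tail at one frequency. Otherwise it follows from Sudakov's inequality [19] on a grid of spacing $1/n$ and from (G3). The increments on that grid have standard deviation at least $c\varepsilon$, by Lemma 4.1(a),(c).

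Applying (2.2) to the zero signal, we obtain $w_0\in\partial R(0)$ and $f$ with $\langle w_0,\mathbf a(f)\rangle\ge c\Gamma$. Now take $x^\star=s\mathbf a(f)$. Monotonicity of $\partial R$ gives $\langle q(y)-w_0,\hat x\rangle\ge0$. On (2.2) with $\|w\|\le4\sigma$, division by $s$ yields
$$|\hat c_1-s|+o(1)\ge\langle x^\star-\hat x,\mathbf a(f)\rangle\ge c\Gamma-\langle w,\mathbf a(f)\rangle-o(1).$$
Since $\mathbb P(\|w\|>4\sigma)\le1/16$, (G3) proves (ii). ∎

## 5 Proof of the Upper Bound by Primal-Dual Witness Construction

### 5.1 Proof Outline

For $x\in\mathcal M_k$ with frequency set $F$, let $\mathcal A_F$ be the complex span of its atoms. The tangent space of $\mathcal M_k$ at $x$ is
$$T_x=\mathcal A_F+\operatorname{span}_{\mathbb R}\{c_j\mathbf a'(f_j)\}.$$

A *gauge* will mean a function $\rho\ge0$ on $\mathcal M_{\le K}$ with $\rho(sx)=|s|\rho(x)$ for real $s$. We also require it to be continuous and Gateaux differentiable in the parameters on each $\mathcal M_k$. Its gradient is the vector $G(x)\in T_x$ representing that derivative. Homogeneity gives $\langle G(x),x\rangle=\rho(x)$.

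We construct two gauges. The first has a kink of uniform size across every $\mathcal M_k$. The second strengthens the kink against distant spurious lines, while its gradient stays close to $\mathcal A_F$. The $\sqrt{\log n}$ part of the penalty thus acts mainly on the coefficients. The norm $R$ is the convex envelope of a combination of the two.

### 5.2 The Four Ingredients

We use the convention $\operatorname{dist}(\cdot,\emptyset)=1/2$ and write $\varrho(\mathcal C,F)=2+n\operatorname{dist}(\mathcal C,F)$.

**Lemma 5.1 (Noise).** *Let $F^\star$ have at most $K$ points. With probability at least $1-\delta$, every $v\in\mathcal E_{3K}$ satisfies*
$$|\langle w,v\rangle|\le C\gamma\|v\|+C\varepsilon\sum_{\mathcal C}\sqrt{\log\varrho(\mathcal C,F^\star)}\,\|v_{\mathcal C}\|.$$

*Proof.* See Appendix A. ∎

For a trigonometric polynomial $Q$ of degree at most $n$, put $x[Q]=\operatorname{Re}(Qx)(0)$ and $\|Q\|^2=N\int_{\mathbb T}|Q|^2$. Let $M=\lfloor n/2\rfloor$. Let $\mathcal U$ and $\mathcal V$ be the real Hilbert spaces of real-valued and of complex-valued trigonometric polynomials of degree at most $M$.

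Let $\mathcal Hx$ be the matrix of the bilinear form $(a,b)\mapsto x[ab]$ on $\mathcal U\times\mathcal V$, in orthonormal bases. Matrices carry the Frobenius norm, and $\sigma_l(\cdot)$ denotes singular values. In the Fourier basis one finds
$$\|\mathcal Hx\|^2=N^{-2}\sum_{|s|,|t|\le M}|x(s+t)|^2\le\|x\|^2 .$$

For $x\in\mathcal M_k$ with bounded $k$, the form is $\sum_ja(f_j)\operatorname{Re}(c_jb(f_j))$. It has rank $k$, and its kernels are
$$I_x=\{a: a(f_j)=0\ \forall j\},\qquad J_x=\{b:\operatorname{Re}(c_jb(f_j))=0\ \forall j\}.$$
Let $\Pi_x$ be the orthogonal projector onto $I_x\otimes J_x$. The product rule shows that $\Pi_x\mathcal H$ annihilates $T_x$.

**Lemma 5.2 (Hankel geometry).**

*(a) For $x^\star\in\mathcal M_k$, $1\le k\le K$, we have $\sigma_k(\mathcal Hx^\star)\ge c\min_j|c_j^\star|\omega_j^2$.*

*(b) For $x\in\mathcal M_{\le3K+1}$ and $0\le j\le K$, there is a $z\in\mathbb C^N$ with $\operatorname{rank}\mathcal Hz\le j$ and $\|x-z\|\le C\sigma_{j+1}(\mathcal Hx)$.*

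*(c) Let $\zeta>0$ and $n\ge n_0(K,\zeta)$. Let $x\in\mathcal M_{\le K}$, and let $v\in\mathcal E_{3K}$ be orthogonal to $T_x$. Then there is a $W\in I_x\otimes J_x$ with $\|W\|\le C_\zeta\|v\|$ and $\|v-\mathcal H^*W\|\le\zeta\|v\|$.*

*Proof.* See Appendix B. ∎

For $x,x'\in\mathcal M_{\le K}$, the vector $v=P_{T_x^\perp}x'$ lies in $\mathcal E_{3K}$. Part (c) with $\zeta=1/2$ gives $\frac12\|v\|^2\le\langle W,\mathcal Hv\rangle$, and hence
$$\|v\|\le2C_{1/2}\|\Pi_x\mathcal Hx'\|. \tag{5.1}$$
In the next two lemmas, $x,x',v$ are as here, and $F$ is the frequency set of $x$.

**Lemma 5.3 (The first gauge).** *There is a gauge $\rho_1$ whose gradient satisfies $\|G_1(x)\|\le C$ and*
$$\rho_1(x')\ge\langle G_1(x),x'\rangle+\|v\|.$$

*Proof.* See Appendix C. ∎

**Lemma 5.4 (The second gauge).** *There is a gauge $\rho_2$ whose gradient satisfies $\|G_2(x)\|\le C\sqrt{\log n}$, $\operatorname{dist}(G_2(x),\mathcal A_F)\le C$, and*
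$$\rho_2(x')\ge\langle G_2(x),x'\rangle-C\|v\|+c\sum_{\mathcal C}\sqrt{\log\varrho(\mathcal C,F)}\,\|v_{\mathcal C}\|.$$

*Proof.* See Appendix D. ∎

### 5.3 Proof of Theorem 2.3

Let $\rho=A_1\gamma\rho_1+A_2\varepsilon\rho_2$, with gradient $G$, and define
$$R(x)=\inf\Big\{\sum_l\rho(x_l):\ x=\sum_lx_l,\ x_l\in\mathcal M_{\le K}\Big\}.$$
This is a norm, because the atoms span $\mathbb C^N$ and Lemma 5.3 at $x=0$ gives $\rho_1\ge\|\cdot\|$.

Work on the event of Lemma 5.1 for the true frequency set $F^\star$. Let $\mathcal B\subset\mathcal M_k$ be the compact parameter box
$$n|f_j-f_j^\star|\le h_j/4,\qquad |c_j-c_j^\star|\le|c_j^\star|/2 .$$
On $\mathcal B$, the quantities $\varrho(\cdot,F)$ and $\varrho(\cdot,F^\star)$ are comparable. Choose $A_2$, and then $A_1$, large in terms of $K$. Lemmas 5.1, 5.3 and 5.4 give, for $x\in\mathcal B$ and $x'\in\mathcal M_{\le K}$,
$$\rho(x')\ge\langle G(x),x'\rangle+|\langle w,v\rangle|+\gamma\|v\|, \tag{5.2}$$
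together with $\|G(x)\|\le C\Gamma$ and $\operatorname{dist}(G(x),\mathcal A_F)\le C\gamma$.

If $k=0$, (5.2) says that $w\in\partial R(0)$, so $\hat x=0$. Assume from now on that $k\ge1$.

**1) From signals to parameters.** For $x\in\mathcal B$,
$$n|c_j^\star||f_j-f_j^\star|\le\frac{C\operatorname{dist}(x^\star,\mathcal A_F)}{\omega_j^2},\qquad |c_j-c_j^\star|\le\frac{C\|x-x^\star\|}{\omega_j^2h_j}. \tag{5.3}$$
For the first bound, use Lemma 4.1(c) at $f_j^\star$ with zeros on $F$ and on $F^\star\setminus\{f_j^\star\}$. Apply it to $x^\star$ minus its projection on $\mathcal A_F$.

For the second, use the lemma at $f_j$ with zeros at $f_l,f_l^\star$ for $l\ne j$. This gives
$$|c_j-c_j^\star\Omega(f_j^\star)/\Omega(f_j)|\le C\|x-x^\star\|/\omega_j^2 .$$
The ratio differs from $1$ by at most $Cn|f_j-f_j^\star|/h_j$, and the first bound controls that term.

**2) The primal candidate.** Let $\tilde x$ minimize $\frac12\|y-x\|^2+\rho(x)$ over $\mathcal B$. Compare it with $x^\star$, using (5.2) at $x^\star$ and Lemma 5.1:
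$$\tfrac12\|\tilde x-x^\star\|^2\le\langle w-G(x^\star),\tilde x-x^\star\rangle\le C\Gamma\|\tilde x-x^\star\|.$$
Thus $\|\tilde x-x^\star\|\le C\Gamma$. If the constant in (2.3) is large, (5.3) puts $\tilde x$ in the interior of $\mathcal B$. Writing $T=T_{\tilde x}$ and $G=G(\tilde x)$, stationarity gives
$$P_T(y-\tilde x)=G. \tag{5.4}$$

**3) The frequency error.** Let $\tilde F$ be the frequency set of $\tilde x$. Put $d=\operatorname{dist}(x^\star,\mathcal A_{\tilde F})$, $v^\star=P_{T^\perp}x^\star$ and $X=\mathcal Hx^\star$. Let $P_I,P_J$ project onto $I_{\tilde x},J_{\tilde x}$.

Since $P_I\mathcal H$ annihilates $\mathcal A_{\tilde F}$, we have $\|P_IX\|\le d$. Also $\|XP_J\|\le\|x^\star-\tilde x\|$. The pseudoinverse identity $X=XX^+X$, (5.1) and Lemma 5.2(a) yield
$$\|v^\star\|\le C\|P_IXP_J\|\le\frac{C\Gamma}{\min_j|c_j^\star|\omega_j^2}\,d .$$
By (5.4), $x^\star-\tilde x=G-P_Tw+v^\star$. Lemma 5.1 gives $\|P_Tw\|\le C\gamma$, so $d\le C\gamma+\|v^\star\|$. With a large constant in (2.3), these two inequalities imply
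$$d\le C\gamma,\qquad \|v^\star\|\le\gamma .$$
By (5.3), $\tilde x$ satisfies (2.4).

**4) The dual witness.** For $x'\in\mathcal M_{\le K}$ and $v=P_{T^\perp}x'$, (5.4) and (5.2) give
$$\langle y-\tilde x,x'\rangle=\langle G,x'\rangle+\langle w+v^\star,v\rangle\le\rho(x').$$
Thus $\langle y-\tilde x,\cdot\rangle\le R$ on all of $\mathbb C^N$. Moreover $\langle y-\tilde x,\tilde x\rangle=\rho(\tilde x)\ge R(\tilde x)$. Hence $y-\tilde x\in\partial R(\tilde x)$, which means that $\hat x=\tilde x$. ∎

### 5.4 Proof of Corollary 2.4

Take $\delta=n^{-2}$ and $K=k$. Since $h_j\ge h$ and $\omega_j\ge h^{k-1}$, the bounds on $A_{\rm cvx}$ follow from Theorems 2.1 and 2.3.

On the event of Lemma 5.1, $|\langle w,v\rangle|\le C_1\Gamma\|v\|$ for all $v\in\mathcal E_{2k}$. Let $\tilde x$ have the fewest lines among the $x\in\mathcal M_{\le k}$ such that $|\langle y-x,v\rangle|\le C_1\Gamma\|v\|$ for all those $v$. The true signal is a candidate. Taking $v=\tilde x-x^\star$ gives $\|\tilde x-x^\star\|\le2C_1\Gamma$.

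By Lemma 5.2(a), every signal with fewer lines than $x^\star$ is at distance at least $cAh^{2k-2}$ from it. The count is therefore correct once $A\ge C\gamma_0h^{-(2k-2)}$. ∎

## 6 Conclusions

For a bounded number of lines, a change of penalty removes the separation and dynamic range conditions of [1]. Two costs remain for every fixed convex penalty. Counting close lines with an accurate fit needs one more power of $1/h$ than is statistically necessary. A guarantee valid at all dynamic ranges also forces a typical frequency error of order $\sqrt{\log(1/\delta)}$ standard deviations.

These bounds concern the minimizer itself. They do not apply to data-dependent penalties or to refitting. We leave open the best dependence on $K$, and whether a small semidefinite program can match Theorem 2.3.

## Appendix A: Proofs of Lemmas 4.1 and 5.1

**Lemma 4.1(a).** This is a Turán-type inequality [20]. For each integer $\ell\ne0$, the sequence $m\mapsto x(t+m\ell)$ satisfies a recurrence of order $r$ with unimodular roots. Hence
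$$|x(t)|\le2^r\max_{1\le m\le r}|x(t+m\ell)|.$$
For $t\in I$, square this and average over $1\le|\ell|\le|I|/(3r)$, with $\ell$ pointing toward the farther end of $I$. This proves the bound on $I$.

Taking $|\ell|=\lfloor|I|/r\rfloor$ shows that enlarging an interval by $|\ell|$ on each side multiplies the maximum of $|x|$ by at most $2^r$. Iterating gives the polynomial growth.

**(b)** Integration by parts gives $|\hat\phi_s|\le C_m(B/n)(1+B|s|/n)^{-m}$ for every $m$. With (a), this proves the first claim.

For real $\phi$ we have $\hat\phi_{-s}=\overline{\hat\phi_s}$. Moving a shift by $s$ across the inner product changes at most $2|s|$ terms. The difference in the second claim is therefore at most
$$C\sum_s|\hat\phi_s|\frac{|s|}n\Big(1+\frac{|s|}n\Big)^C\|x\|\|x'\|\le \frac CB\|x\|\|x'\|.$$

**(c)** Take $\Omega(f')=\prod_l(e^{2\pi i\ell_l(f'-g_l)}-1)$ with $\ell_l=\min(n,\lfloor1/(2|f-g_l|)\rfloor)$. The $l$th factor has modulus at least $|f-g_l|_n$ at $f$, and it is $2\pi n$-Lipschitz. The degree of $\Omega$ is at most $rn$, and its coefficients have absolute sum at most $2^r$. The claims follow from these facts and (a). ∎

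**Lemma 5.1.** On the grid $g\in n^{-1}\mathbb Z/\mathbb Z$ we have $\sum_g\varrho(g,F^\star)^{-2}\le C$. Lévy's maximal inequality and a union bound show that, with probability at least $1-\delta$,
$$\max_s\Big|\frac1N\sum_{t=-n}^sw(t)e^{-2\pi igt}\Big|\le C\varepsilon\sqrt{\log(\varrho(g,F^\star)/\delta)}\quad\text{for all grid points } g .$$

Choose $g$ within $1/n$ of a cluster $\mathcal C$. The function $n(e^{2\pi i(f-g)}-1)$ agrees near $\mathcal C$ with a bump of width $1/n$. By Lemma 4.1(a),(b), the sequence $v_{\mathcal C}(t)e^{-2\pi igt}$ has size at most $C\|v_{\mathcal C}\|$ and increments at most $C\|v_{\mathcal C}\|/n$. Sum by parts, and add over the clusters. ∎

## Appendix B: Proof of Lemma 5.2

We use an interpolation principle. Suppose real numbers $\phi_l$, attached to boundedly many distinct frequencies $f_l$, satisfy
$$\Big|\sum_l\alpha_l\phi_l\Big|\le A\Big\|\sum_l\alpha_l\mathbf a(f_l)\Big\|\quad\text{for all complex }\alpha_l .$$
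Then the least-norm $a\in\mathcal U$ with $a(f_l)=\phi_l$ has $\|a\|\le CA$. Indeed, Lemma 4.1(a) lets us restrict the norm to $|t|\le M$. The Riesz theorem then gives a complex interpolant, and we take its real part.

**(a)** This principle and Lemma 4.1(c) give $a_j\in\mathcal U$ with $a_j(f_l^\star)=\mathbf 1_{l=j}$ and $\|a_j\|\le C/\omega_j$. Put $b_j=a_j/c_j^\star$. Then $X=\mathcal Hx^\star$ satisfies $X=X(\sum_jb_ja_j^{\mathsf T})X$. Hence $1/\sigma_k(X)\le\sum_j\|a_j\|\|b_j\|$.

**(b)** Put $s=\sigma_{j+1}(\mathcal Hx)$ and $r=3K+1$. In each cluster choose a frequency $f_{\mathcal C}$ and use the coordinate $u=n(f-f_{\mathcal C})$, so that $|u|\le r$ on the cluster. For a polynomial $p$, let $\|p\|$ be its largest coefficient in modulus.

Let $j_{\mathcal C}$ be the least degree of a nonzero real polynomial with
$$\|p(u)x_{\mathcal C}\|\le C_1s\|p\|. \tag{B.1}$$
It is at most the size of the cluster. We claim that $\sum_{\mathcal C}j_{\mathcal C}\le j$ if $C_1$ is a large enough constant.

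Otherwise, the tuples $(p_{\mathcal C})$ of real polynomials with $\deg p_{\mathcal C}<j_{\mathcal C}$ form a space of dimension greater than $j$. Map each tuple linearly to the least-norm $a\in\mathcal U$ that interpolates its values at the frequencies of $x$. By Lemma 4.1(a),(b) and the interpolation principle, $\|a\|\le C\max\|p_{\mathcal C}\|$.

For some nonzero tuple, $a$ is orthogonal to the first $j$ left singular vectors of $\mathcal Hx$. Then $|(ax)[b]|=|x[ab]|\le s\|a\|\|b\|$ for all $b\in\mathcal V$. Lemma 4.1(a) gives $\|ax\|\le Cs\|a\|$. But $ax=\sum_{\mathcal C}p_{\mathcal C}(u)x_{\mathcal C}$. The polynomial of largest norm in the tuple therefore satisfies (B.1), which contradicts minimality.

Now take a minimal $p$ in (B.1). Write $p=p_1p_2$, where $p_1$ is real and monic and collects the roots with $|u|\le2r+2$. The function $\|p\|/p_2$ is bounded on $|u|\le r+1$, as is each of its derivatives. Lemma 4.1(b) gives $\|p_1(u)x_{\mathcal C}\|\le Cs$.

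For $|t|\le n$, Hermite interpolation gives
$$e^{2\pi iut/n}=L_t(u)+p_1(u)E_t(u),\qquad \deg L_t<\deg p_1,$$
where the $E_t$ are entire and locally uniformly bounded. Define
$$z_{\mathcal C}(t)=e^{2\pi if_{\mathcal C}t}\sum_{f_l\in\mathcal C}c_lL_t(u_l).$$
Then $|x_{\mathcal C}(t)-z_{\mathcal C}(t)|=|(E_tp_1x_{\mathcal C})(0)|\le Cs$.

Moreover, $z_{\mathcal C}[ab]=0$ whenever $a$, as an entire function of $u$, is divisible by $p_1$. Since $a$ and $p_1$ are real, this amounts to at most $\deg p_1$ real linear conditions. Thus $\operatorname{rank}\mathcal Hz_{\mathcal C}\le j_{\mathcal C}$. Take $z=\sum_{\mathcal C} z_{\mathcal C}$.

**(c)** Let $x$ have $k$ lines. Let $\mathcal W\supset T_x$ be the complex span of all $\mathbf a(f_j)$ and $\mathbf a'(f_j)$. Cut the window into consecutive blocks of between $\eta n$ and $2\eta n$ samples, where $\eta\le1/20$.

By Lemma 4.1(a) and the Riesz theorem, a vector on one block can be replaced by a vector on an adjacent block with the same inner products with $\mathcal W$. This increases the norm by at most a factor $C$ independent of $\eta$. Sweeping from both ends toward the block containing $0$ gives
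$$v=v_0+\sum_{m\ne0} v_m .$$
Here $v_0\perp T_x$ lives on the central block, and each other $v_m\perp\mathcal W$ lives on two adjacent blocks. All the norms are at most $C_\eta\|v\|$.

The two outermost pieces have norm at most $C\sqrt\eta\|v\|$, by Lemma 4.1(a). Choose $\eta$ so that together they contribute at most $\zeta\|v\|$. It remains to represent each other piece $v'$ exactly.

Let $Q(f)=N^{-1}\sum_t\overline{v'(t)}e^{2\pi itf}$. Then $\|Q\|=\|v'\|$ and $z[Q]=\langle z,v'\rangle$. We have $Q(f_j)=0$ and $\operatorname{Re}(c_jQ'(f_j))=0$. Unless $v'=v_0$, we also have $Q'(f_j)=0$.

The piece occupies at most $n/5$ consecutive samples in $|t|\le(1-\eta)n$. We can therefore write $Q=e^{2\pi isf}\tilde Q$, with $|s|$ and $\deg\tilde Q$ at most $M-\eta n/3$, and with $s=0$ for $v_0$.

Let $P(f)=\prod_j\sin\pi(f-f_j)$. Let $\Psi$ be the $(k+1)$st power of a Dirichlet kernel, with $\Psi(0)=1$ and total degree between $\eta n/8$ and $\eta n/4$. Put
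$$W(f,g)=e^{2\pi isf}\,\tilde Q(g)\,\frac{P(f)}{P(g)}\cos^k(\pi(f-g))\,\Psi(f-g).$$
This is a trigonometric polynomial of degree at most $M$ in each variable, that is, an element of $\mathcal U\otimes\mathcal V$. It satisfies $W(f_j,\cdot)=0$ and $\operatorname{Re}(c_jW(\cdot,f_j))=0$, so it lies in $I_x\otimes J_x$. Also $W(f,f)=Q(f)$, so $\mathcal H^*W=v'$.

Since $|\Psi(f)|\le C_\eta(1+n|f|)^{-k-1}$,
$$|W(f,g)|\le\frac{C_\eta|\tilde Q(g)|}{1+n|f-g|}\prod_j\Big(1+\frac1{n|\sin\pi(g-f_j)|}\Big).$$
Dividing out one factor $\sin\pi(g-f_j)$ multiplies the $L^2$ norm by at most $Cn$, because the new coefficients are modulated partial sums of the old ones. Expanding the product gives $\|W\|^2=N^2\iint|W|^2\le C_\eta\|v'\|^2$. Add over the pieces. ∎

## Appendix C: Proof of Lemma 5.3

### C.1 Defining the Gauge

For a real matrix $Y$ of any size, let $s_m=(\sum_{l>m}\sigma_l^2)^{1/2}$. If $\sigma_m>\sigma_{m+1}$, let $P,P'$ project onto the leading $m$ left and right singular vectors, and put $\Pi_mH=(I-P)H(I-P')$. Put $\Pi_0=I$.

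Each level $j=0,\dots,K$ has parameters $\lambda_j>0$ and $\tau_j\in(0,1]$. Each level $j\ge1$ also has a smooth cutoff $\psi_j$ with values in $[0,1]$, equal to $1$ on $[0,\eta_j']$ and to $0$ on $[\eta_j,\infty)$. We require $0<\eta_j'<\eta_j\le\eta_{j+1}'$ and $\eta_K\le1/4$. Put $\vartheta_j=\sup_u|u\psi_j'(u)|$. Both $\eta_j$ and $\vartheta_j$ can be made arbitrarily small, by using a slow step in $\log u$.

For a self-adjoint operator $0\preceq S\preceq I$ on the matrix space, define
$$\Phi_j(Y;S)=\sum_{m=0}^{K-j}\lambda_{j+m}\,\theta_m\,d_m,$$
where
$$\theta_m=\prod_{l=1}^m\psi_{j+m}(s_m/\sigma_l),\qquad d_m=\big\langle\Pi_mY,(\Pi_mS\Pi_m+\tau_{j+m})^{-1}\Pi_mY\big\rangle^{1/2}.$$
A term is zero if $s_m=0$ or $\theta_m=0$. We have $s_m/\sqrt2\le d_m\le s_m/\sqrt{\tau_{j+m}}$. Each term is continuous, even and homogeneous of degree one in $Y$. We will take
$$\rho_1(x)=\Phi_0(\mathcal Hx;\mathcal H\mathcal H^*).$$

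For $m\ge1$, on the support of $\theta_m$ we have $\sigma_{m+1}\le s_m\le\sigma_m/4$. Standard perturbation theory [21, 22] then bounds derivatives in a unit direction $H$, independently of the matrix size:
$$\|\dot\Pi_m\|_{\rm op}\le\frac C{\sigma_m},\qquad \|(\Pi_mY)^{\textstyle\cdot}-\Pi_mH\|\le\frac{Cs_m}{\sigma_m},\qquad |\dot\theta_m|\le\frac{2K\vartheta_{j+m}}{s_m}. \tag{C.1}$$
The second bound uses $\|(I-P)Y\|=\|Y(I-P')\|=s_m$. The third uses that $s_m$ and the $\sigma_l$ are 1-Lipschitz.

Kato's transport of $P$ and $P'$ also gives rotations $O(t):H'\mapsto O_1(t)H'O_2(t)^{\mathsf T}$ with
$$O(0)=I,\qquad \Pi_m(Y+tH)=O(t)\Pi_m(Y)O(t)^*. \tag{C.2}$$
If $\|Y\|=1$, their first two derivatives are bounded in operator norm in terms of $1/\sigma_m$. In these rotated coordinates, $\theta_m=\det\psi_{j+m}(s_m(Y_1^{\mathsf T}Y_1)^{-1/2})$, where $Y_1$ is the leading $m\times m$ block.

Thus the $m$th term is smooth wherever $s_m>0$. With constants depending only on $K$ and the parameters of its own level, it has two further properties.

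- **(D1)** For $\|Y\|\le1$, its derivatives $D_Y$, $D_S$, $D_YD_S$ and $D_S^2$ are bounded, where $S$ carries the operator norm. The factor $1/s_m$ in (C.1) is cancelled because $d_m$ and its $S$-derivatives are $O(s_m)$.
- **(D2)** For $\|Y\|=1$, its derivative $D_Y^2$ is bounded in terms of $1/s_m$.

### C.2 Showing Convexity along Segments

Let $C_0$ be a constant, fixed below in terms of $K$ alone. Call $(Y,S)$ *tame for $\Phi_j$* if:

- $\operatorname{rank}Y>K-j$;
- $d_0\le C_0s_0$;
- $d_m\le C_0s_m$ for every $1\le m\le K-j$ with $s_m<\eta'_{j+m}\sigma_m$.

*Claim.* Suppose each $\lambda_j$ is large in terms of $C_0$ and the parameters of the levels above $j$. Then $D_Y^2\Phi_j\succeq0$ at every tame pair.

We use downward induction on $j$. Within this argument, $c_+$ and $C_+$ depend only on $K$ and the levels above $j$.

By homogeneity, the Hessian annihilates $Y$. It suffices to take $\|Y\|=\|H\|=1$ with $H\perp Y$. For $A=(S+\tau_j)^{-1}\succeq I/2$,
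$$D_Y^2d_0[H,H]=\frac{\min_{u\in\mathbb R}\langle H-uY,A(H-uY)\rangle}{d_0}\ge\frac1{2C_0}. \tag{C.3}$$

Let $m\ge1$ be the first index with $s_m<\eta'_{j+m}\sigma_m$. If there is none, put $m=K-j+1$. For $1\le l<m$,
$$s_{l-1}^2=\sigma_l^2+s_l^2\le\big(1+(\eta'_{j+l})^{-2}\big)s_l^2 .$$
Hence $s_{m-1}\ge c_+$. By (D2), the terms $1,\dots,m-1$ have second derivative at least $-C_+$.

Suppose that $m\le K-j$. Then $\sigma_m\ge s_{m-1}/2$, which is bounded below. Near $Y$, all factors with $l\le m$ in the cutoffs $\theta_{m'}$, $m'\ge m$, equal $1$. By (C.2), the terms $m'\ge m$ at $Y+tH$ add up to exactly
$$\Phi_{j+m}(\tilde Y(t);\tilde S(t)),\qquad \tilde Y(t)=\Pi O(t)^*(Y+tH),\qquad \tilde S(t)=\Pi O(t)^*SO(t)\Pi .$$
Here $\Pi=\Pi_m(Y)$, and its range is regarded as a smaller matrix space.

The pair $(\tilde Y(0),\tilde S(0))$ is tame for $\Phi_{j+m}$, and both curves have two derivatives bounded by $C_+$. Differentiate twice at $t=0$. The term containing $D_Y^2\Phi_{j+m}$ is nonnegative by induction. All other terms are bounded by (D1).

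The terms of $\Phi_j$ other than the first thus have total second derivative at least $-C_+$. By (C.3), the choice $\lambda_j\ge2C_0C_+$ proves the claim.

Next take $Y=\mathcal Hx$ and $S=\mathcal H\mathcal H^*$ in $\Phi_0$. The ridge regression identity gives
$$d_j^2=\min_{z\in\mathbb C^N}\ \|x-z\|^2+\tau_j^{-1}\|\Pi_j\mathcal Hz\|^2 . \tag{C.4}$$
Let $x$ have between $K+1$ and $3K+1$ lines, so that $\operatorname{rank}Y>K$. Taking $z=0$ gives $d_0\le\|x\|\le Cs_0$, by Lemma 4.1(a).

Suppose $j\ge1$ and $s_j<\eta_j\sigma_j$. Take $z$ from Lemma 5.2(b), and write $Y'=\mathcal Hz$ in blocks along the leading $j$ singular vectors of $Y$. For small $\eta_j$, the leading block has an inverse of operator norm at most $2/\sigma_j$. The off-diagonal blocks have norm at most $Cs_j$. Since $\operatorname{rank}Y'\le j$,
$$\|\Pi_jY'\|=\|Y'_{21}(Y'_{11})^{-1}Y'_{12}\|\le Cs_j^2/\sigma_j\le C\eta_js_j .$$
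If $\eta_j\le c\sqrt{\tau_j}$, then (C.4) gives $d_j\le C_0s_j$, with $C_0$ depending only on $K$. So the pair is tame.

Given $x,x'\in\mathcal M_{\le K}$, add to both the same $K+1$ small lines at new frequencies. Every point of the resulting segment is tame, so $\rho_1$ is convex on it. Letting the added amplitudes tend to zero shows that $\rho_1$ is convex on $[x,x']$.

### C.3 Showing the Kink Inequality

Fix $x\in\mathcal M_k$, $k\le K$. Let $\rho_{<k}$ be the sum of the terms $j<k$ of $\rho_1$. It is smooth near $x$ and equals $\rho_1$ on $\mathcal M_k$. Hence $\rho_1$ is a gauge with $G_1(x)=P_{T_x}\nabla\rho_{<k}(x)$. By (D1) and homogeneity, $\|G_1(x)\|\le C$.

Let $v=P_{T_x^\perp}x'$. We show that $\rho_{<k}$ has a small derivative in the direction $v$. Take $j<k$ with $\mathcal Hx$ in the support of $\theta_j$, and let $z$ attain (C.4). Then
$$\|x-z\|\le d_j,\qquad \|\Pi_j\mathcal Hz\|\le\sqrt{\tau_j}\,d_j .$$
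With $\Pi_j$ held fixed, the derivative of $d_j$ in the direction $v$ is $\langle x-z,v\rangle/d_j$.

Take $W$ from Lemma 5.2(c) with tolerance $\zeta_j$. It lies in the range of $\Pi_x=\Pi_k$, and hence in the range of $\Pi_j$. It is also orthogonal to $\mathcal Hx$. Therefore
$$|\langle x-z,v\rangle|\le\zeta_j\|x-z\|\|v\|+|\langle\Pi_j\mathcal Hz,W\rangle|\le(\zeta_j+C_{\zeta_j}\sqrt{\tau_j})\,d_j\|v\| .$$
Adding the variations of $\Pi_j$ and $\theta_j$ from (C.1), the derivative of the $j$th term has modulus at most
$$\lambda_j\big[\zeta_j+C_{\zeta_j}\sqrt{\tau_j}+C\tau_j^{-2}(\eta_j+\vartheta_j)\big]\|v\|. \tag{C.5}$$
The last summand is absent for $j=0$.

We now fix the parameters, for $j=K,K-1,\dots,0$ in turn.

1. Choose $\lambda_j\ge6C_{1/2}$ as large as the claim in C.2 requires.
2. Choose $\zeta_j$, then $\tau_j$, then $\psi_j$, so that (C.5) is at most $\|v\|/K$ and the earlier conditions on $\eta_j$ hold.

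This is not circular, because the requirement on $\lambda_j$ does not involve $\tau_j$ or $\psi_j$. All the choices depend only on $K$. It follows that
$$\langle\nabla\rho_{<k}(x),x'-x\rangle\ge\langle G_1(x),x'-x\rangle-\|v\|.$$

At $x+t(x'-x)$ with $t\downarrow0$, we have $s_k=t\|\Pi_x\mathcal Hx'\|+O(t^2)$ and $\theta_k=1$. By (5.1), the $k$th term is at least $2t\|v\|-O(t^2)$. The later terms are nonnegative, and all terms $j\ge k$ vanish at $x$. Convexity on the segment now gives
$$\rho_1(x')\ge\rho_1(x)+\langle G_1(x),x'-x\rangle-\|v\|+2\|v\|=\langle G_1(x),x'\rangle+\|v\|. \qquad ∎$$

## Appendix D: Proof of Lemma 5.4

Fix a smooth $\phi\ge0$ supported in $(-1,1)$ with integral $1$. For integers $1\le m\le\log_2n-1$ and $g\in\mathbb T$, let $\phi_{m,g}$ be the periodization of $f\mapsto\phi(n(f-g)/2^m)$. It is a bump of width $2^m/n$. Define
$$\rho_2(x)=\sum_mm^{-1/2}\,\frac n{2^m}\int_{\mathbb T}\|\phi_{m,g}x\|\,dg .$$

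Fix $x\in\mathcal M_k$, and let $E_m=\{g:\phi_{m,g}x\ne0\}$. This set has measure at most $2K2^m/n$. For $g\notin E_m$, the nonnegative function $\phi_{m,g}$ vanishes on $F$ together with its derivative. It therefore annihilates $T_x$.

For $g\in E_m$, put $u_{m,g}=\phi_{m,g}x/\|\phi_{m,g}x\|\in\mathcal A_F$. On the span of $T_x$ and $x'$, define
$$\mathcal L(z)=\sum_mm^{-1/2}\,\frac n{2^m}\int_{E_m}\langle u_{m,g},\phi_{m,g}z\rangle\,dg .$$
By dominated convergence, $\rho_2$ is a gauge whose derivative at $x$ is the restriction of $\mathcal L$ to $T_x$.

Move $\phi_{m,g}$ across the inner product, using Lemma 4.1(b). The errors add up to at most $C\sum_m m^{-1/2}2^{-m}\|z\|$. Hence there is a $p\in\mathcal A_F$ with
$$\|p\|\le C\sqrt{\log n},\qquad |\mathcal L(z)-\langle p,z\rangle|\le C\|z\| .$$
This gives $\|G_2(x)-p\|\le C$, which proves both gradient bounds. Since $v\perp p$, it also gives $|\mathcal L(v)|\le C\|v\|$.

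By Cauchy–Schwarz,
$$\rho_2(x')\ge\langle G_2(x),x'\rangle+\mathcal L(v)+\sum_mm^{-1/2}b_m,\qquad b_m=\frac n{2^m}\int_{\mathbb T\setminus E_m}\|\phi_{m,g}v\|\,dg .$$

The function $\chi_m=\frac n{2^m}\int_{\mathbb T\setminus E_m}\phi_{m,g}\,dg$ equals $1$ at all points farther than $2^{m+1}/n$ from $F$. For a cluster that far from $F$, the vector $v_{\mathcal C}$ is a cluster component of $\chi_mv$. Thus $\|v_{\mathcal C}\|\le C\|\chi_mv\|\le Cb_m$. Summing over these $m$ gives, for every cluster,
$$\sqrt{\log\varrho(\mathcal C,F)}\,\|v_{\mathcal C}\|\le C\|v\|+C\sum_mm^{-1/2}b_m .$$
There are at most $3K$ clusters, so the lemma follows. ∎

## References

[1] Q. Li, G. Tang, Approximate support recovery of atomic line spectral estimation: A tale of resolution and precision, arXiv:1612.01459.

[2] E. J. Candès, C. Fernandez-Granda, Towards a mathematical theory of super-resolution, Comm. Pure Appl. Math. 67 (2014) 906–956.

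[3] V. Duval, G. Peyré, Exact support recovery for sparse spikes deconvolution, Found. Comput. Math. 15 (2015) 1315–1355.

[4] M. Ferreira Da Costa, W. Dai, A tight converse to the spectral resolution limit via convex programming, arXiv:1801.04761.

[5] M. Ferreira Da Costa, Y. Chi, On the stable resolution limit of total variation regularization for spike deconvolution, arXiv:1910.01629.

[6] W. Xu, J. Yi, S. Dasgupta, J.-F. Cai, M. Jacob, M. Cho, Separation-free super-resolution from compressed measurements is possible: an orthonormal atomic norm minimization approach, arXiv:1711.01396.

[7] P. Liu, H. Zhang, A theory of computational resolution limit for line spectral estimation, arXiv:2003.02917.

[8] D. Batenkov, G. Goldman, Y. Yomdin, Super-resolution of near-colliding point sources, arXiv:1904.09186.

[9] X. He, P. Liu, J. Wang, Two-point resolution in spectral super-resolution, arXiv:2605.04601.

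[10] A. Akinshin, G. Goldman, Y. Yomdin, Geometry of error amplification in solving the Prony system with near-colliding nodes, Math. Comp. 90 (2021).

[11] H. Zou, The adaptive lasso and its oracle properties, J. Amer. Statist. Assoc. 101 (2006).

[12] P. C. Bellec, The noise barrier and the large signal bias of the Lasso and other convex estimators, arXiv:1804.01230.

[13] M. Celentano, A. Montanari, Fundamental barriers to high-dimensional regression with convex penalties, Ann. Statist. 50 (2022).

[14] M. J. Wainwright, Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso), IEEE Trans. Inform. Theory 55 (2009) 2183–2202.

[15] S. Vaiter, G. Peyré, J. Fadili, Model consistency of partly smooth regularizers, IEEE Trans. Inform. Theory 64 (2018).

[16] A. Argyriou, R. Foygel, N. Srebro, Sparse prediction with the $k$-support norm, in: Advances in Neural Information Processing Systems, 2012.

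[17] D. Yafaev, Radiation conditions and scattering theory for $N$-particle Hamiltonians, Comm. Math. Phys. 154 (1993).

[18] J.-J. Moreau, Proximité et dualité dans un espace hilbertien, Bull. Soc. Math. France 93 (1965) 273–299.

[19] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[20] P. Turán, On a New Method of Analysis and Its Applications, Wiley, 1984.

[21] T. Kato, Perturbation Theory for Linear Operators, Springer, 1966.

[22] G. W. Stewart, J.-G. Sun, Matrix Perturbation Theory, Academic Press, 1990.
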